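# Deterministic Distributed Linearly Separable Computation with Long Messages: The Exact Many-Worker Cost and a Power-Law Load Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed linearly separable computation (DLSC), a master recovers $K_c$ prescribed linear combinations of $K$ messages from any $N-S$ of $N$ workers, each of which computes at most $M$ messages. We study worst-case demands when the messages are long and may be split. First, for $S=0$ and $N\ge\binom KM$, we show that the minimum total communication, in units of one message, is exactly
$$K_c+\frac{(K-K_c-M+1)^+}{M}.$$
For every fixed $S$, this is also the limiting optimum as $N\to\infty$. The data assignment does not depend on the demand. The converse covers all codes over finite fields and all linear codes over any field. At $K_c=M=\sqrt K$ the cost is below $2\sqrt K$, whereas real linear schemes that do not split messages need more than $K/2$. Second, for arbitrary $N$ and $K_c\ge2$, with every worker sending a $1/m$ fraction of a message, a load $M\le K$ suffices whenever $M\ge\frac KN\big(S+17m\lceil\log_2K_c\rceil K_c^{\theta}\big)$, where $\theta=\log M/\log K$. The nested cyclic code construction needs $\frac KN(S+mK_c)$. We prove that the exponent $\theta$ in the underlying tradeoff is optimal for a family of parameters with $\theta=1-1/r$, $r$ an integer, and leave the general case open. Both constructions may need message lengths exponential in $M$.

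## I. Introduction

A master that spreads a computation over many workers pays for the data each worker processes and for the response each worker sends. Coding trades these costs against each other while tolerating slow workers, called *stragglers*. For a single sum of $K$ messages the tradeoff is well understood. Gradient coding [1] tolerates $S$ stragglers among $N$ workers with $\frac KN(S+1)$ messages per worker. With $\frac KN(S+m)$ messages per worker, the responses can be made $m$ times shorter [2].

DLSC [3] asks for $K_c$ linear combinations instead of one. Random demands under the consecutive cyclic assignment were studied in [3], [4], and prescribed heterogeneous assignments in [5]. Mathew and Krishnan [6] considered the deterministic problem, in which one assignment must serve every demand matrix. Their nested cyclic codes have load $M=\frac KN(S+mK_c)$, which for $m=1$ is also the load of Short-Dot [7]. In these schemes, $K_c$ demands cost as much communication as $K_c$ separate sums. A matching converse is proved in [6] for very large $K$. For $m=1$ it requires $K>(K_c-1)\binom{N}{S+K_c-1}$.

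Namboodiri, Peter, Malak and Elia [8] leave the assignment and the number of workers free, and minimize the worst-case total communication $C$ without stragglers. They achieve $\min\{K,K_c\lceil K/(K_c+M-1)\rceil\}$. Over large fields, this is within a factor of three of the best *scalar* linear scheme, meaning one that does not split messages. Over $\mathbb R$, every scalar linear scheme satisfies
$$C\ \ge\ \frac{KK_c}{K_c+M-1},\tag{1}$$
by [9, Theorem 4] with every server connected to all users.

Messages such as gradients are long vectors, and nothing prevents a worker from splitting them. The results above leave open what the cost is in that case, and whether each additional demand must really be paid for in full.

### Our Contributions

- We determine the worst-case communication cost exactly for $S=0$ and $N\ge\binom KM$, and in the limit $N\to\infty$ for every fixed $S$ (Theorems 1 and 2). It equals
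$$C^\star\triangleq K_c+\frac{(K-K_c-M+1)^+}{M}.\tag{2}$$
This solves the problem of [8] without its scalar restriction and, over finite fields, without its linearity restriction. The first demand costs $K/M$, and each further demand costs at most one more message.
- We show that Vandermonde demands, including consecutive rows of a DFT matrix, are worst-case demands for linear schemes (Theorem 3).
- For any number of workers, we replace the term $K_c$ in the load of [6] by $O(K_c^{\theta}\log K_c)$, where $\theta=\log M/\log K$ (Theorem 4). The scheme uses long messages and a non-cyclic assignment. If $K/N$, $S$ and $m$ are fixed and $K_c\le K^\alpha$ for a fixed $\alpha<1$, the load is polylogarithmic in $K_c$.
- We give a converse for every finite $K$ and integer $r=NM/K$ (Theorem 5). It shows that the exponent $\theta$ is optimal over all assignments for a family of parameters with $\theta=1-1/r$.

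Our basic tool is the transpose of the coded caching schemes of Maddah-Ali and Niesen [10], [11], which also serve linear demands [12]. Sahraei and Gastpar [13] observed that caching is a storage problem on a complete bipartite graph, and Lemma 3 below is a transposed form of that view. Subset-indexed submessages are also used in [14], for one linear combination and sources with coded caches. The new elements are the application to DLSC, the systematic variant that meets a converse exactly, and the recursion behind Theorem 4.

### A. Notation

We write $[a:b]=\{a,\dots,b\}$ and $(x)^+=\max\{x,0\}$. For a set $\mathcal T$, the sets $\mathcal T\cup\{j\}$ and $\mathcal T\setminus\{k\}$ are written $\mathcal T+j$ and $\mathcal T-k$. The field is $\mathbb F$, and $\otimes$ is the Kronecker product.

### B. System Model and Problem Formulation

A $(K,N,S,M,K_c)$ system has messages $P_0,\dots,P_{K-1}\in\mathbb F^L$, each computed from its own data fragment. We assume $1\le M,K_c\le K$ and $0\le S<N$. Worker $i\in[0:N-1]$ computes the messages indexed by a set $\mathcal S_i$ with $|\mathcal S_i|\le M$. We call $r\triangleq NM/K$ the *replication*.

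After the sets $\mathcal S_i$ are fixed, a demand matrix $\mathbf A=[a_{c,k}]\in\mathbb F^{K_c\times K}$ of rank $K_c$ is announced. Worker $i$ sends a response $Y_i\in\mathbb F^{R_iL}$, which is a function of $\mathbf A$ and its messages. The rate $R_i$ may depend on $\mathbf A$. From any $N-S$ responses, the master must recover $Q_c=\sum_ka_{c,k}P_k$ for all $c$, with zero error. The *communication cost* and the *per-worker communication load* are
$$C=\max_{\mathbf A}\ \max_{|\mathcal R|=N-S}\ \sum_{i\in\mathcal R}R_i,\qquad R=\max_{\mathbf A}\ \max_i R_i .$$
The designer chooses $L$. A scheme for length $L$ extends to all multiples of $L$ by repetition. A scheme is *linear* if every response is an $\mathbb F$-linear function of the message symbols.

All our constructions are linear and work over every field. When an MDS code needs more elements than $\mathbb F$ has, we group symbols into elements of an extension field, which preserves $\mathbb F$-linearity.

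Except for Theorem 3, our converses hold for arbitrary codes over a finite field and for linear codes over any field. In the first case, $H(\cdot)$ is entropy to base $|\mathbb F|$ under independent uniform messages. In the second case, $H(\cdot)$ is the rank of a collection of linear forms, which obeys the same inequalities.

## II. Optimal DLSC with Many Workers

### A. An Exchange Identity

**Lemma 1.** *Let $\mathcal U$ be a finite set, let $0\le t\le|\mathcal U|$, and let $A_j:U\to V$, $j\in\mathcal U$, be linear maps. Suppose a vector $x_j(\mathcal T)\in U$ is given for every $j\in\mathcal U$ and every $t$-subset $\mathcal T\subseteq\mathcal U$. For $(t+1)$-subsets $\mathcal V\subseteq\mathcal U$ and for $k\in\mathcal T$, define*
$$y(\mathcal V)=\sum_{k\in\mathcal V}x_k(\mathcal V-k),\qquad z_k(\mathcal T)=A_kx_k(\mathcal T)-\sum_{j\in\mathcal U\setminus\mathcal T}A_j\,x_k(\mathcal T+j-k).$$
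*Then, for every $t$-subset $\mathcal T$,*
$$\sum_{j\in\mathcal U}A_jx_j(\mathcal T)=\sum_{j\in\mathcal U\setminus\mathcal T}A_j\,y(\mathcal T+j)+\sum_{k\in\mathcal T}z_k(\mathcal T).\tag{3}$$

*Proof.* For $j\notin\mathcal T$ we have $x_j(\mathcal T)=y(\mathcal T+j)-\sum_{k\in\mathcal T}x_k(\mathcal T+j-k)$. Substitute this on the left of (3) and collect the terms with the same $k$. ∎

The sums $y(\mathcal V)$ do not depend on the maps $A_j$, so all demands can share them. The correction $z_k(\mathcal T)$ depends on the maps, but involves only inputs with index $k$.

### B. General Construction

First let $S=0$, and assign each $M$-subset of the messages to one worker.

Given $\mathbf A$, choose $K_c$ linearly independent columns, with indices $k_0,\dots,k_{K_c-1}$. Let $\mathcal U$ be the set of the other $K-K_c$ indices. Invertible row operations do not change what the master must learn, so we may assume
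$$Q_c=P_{k_c}+\sum_{j\in\mathcal U}a_{c,j}P_j,\qquad c\in[0:K_c-1].$$
If $|\mathcal U|\le M-1$, each $Q_c$ can be sent by one worker, and the cost is $K_c=C^\star$.

Otherwise, let $L=\binom{K-K_c}{M-1}$. Label the symbols of every message as $P_k(\mathcal T)$, where $\mathcal T$ ranges over the $(M-1)$-subsets of $\mathcal U$. For each $c$, apply Lemma 1 with $t=M-1$, $x_j=P_j$ and $A_j=a_{c,j}$, and call the corrections $z_{c,k}(\mathcal T)$. Two kinds of symbols are sent.

1. For each $M$-subset $\mathcal V\subseteq\mathcal U$, the worker holding $\mathcal V$ sends $y(\mathcal V)$.
2. For each $c$ and $\mathcal T$, the worker holding $\mathcal T+k_c$ sends $Z_c(\mathcal T)=P_{k_c}(\mathcal T)+\sum_{k\in\mathcal T}z_{c,k}(\mathcal T)$.

Each symbol involves only the messages of its sender. By (3), the master recovers every symbol of every demand as
$$Q_c(\mathcal T)=Z_c(\mathcal T)+\sum_{j\in\mathcal U\setminus\mathcal T}a_{c,j}\,y(\mathcal T+j).$$
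The cost is
$$K_c+\binom{K-K_c}{M}\Big/\binom{K-K_c}{M-1}=K_c+\frac{K-K_c-M+1}{M}=C^\star .$$

To tolerate $S$ stragglers, assign each $M$-subset to $\kappa>S$ workers. Encode the response of that subset with a $[\kappa,\kappa-S]$ MDS code, and let each of these workers send one coded piece. This multiplies the total length by $\kappa/(\kappa-S)$. Any remaining workers stay idle. We have proved the following.

**Theorem 1.** *If $\kappa=\lfloor N/\binom KM\rfloor>S$, there is a linear $(K,N,S,M,K_c)$ scheme with $C\le\frac{\kappa}{\kappa-S}\,C^\star$. For $S=0$, the message length $L=\max\{1,\binom{K-K_c}{M-1}\}$ suffices.*

**Theorem 2.** *Every $(K,N,S,M,K_c)$ scheme has $C\ge C^\star$, even if the assignment is allowed to depend on the demand.*

Appendix A contains the proof. Hence $C^\star$ is the exact optimum for $S=0$ and $N\ge\binom KM$, and it is the limit of the optimum as $N\to\infty$ for each fixed $S$.

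The hard demand in Theorem 2 consists of $K_c-1$ individual messages and the sum of all the others. A three-message demand of this form appears in [15] as an example where the cut-set bound is not tight. The next result shows that the cost $C^\star$ is not caused only by such sparse demands.

**Theorem 3.** *Let $a_{c,k}=\alpha_k^{\,c}$ for $c\in[0:K_c-1]$, where $\alpha_0,\dots,\alpha_{K-1}\in\mathbb F$ are distinct. For every $N$, $S$, $L$ and every assignment with load $M$, a linear scheme for this single demand has cost at least $C^\star$.*

This is proved in Appendix B.

### C. An Example

Let $K=5$, $K_c=M=2$ and $S=0$. After relabeling, the demands are
$$Q_0=P_3+a_0P_0+a_1P_1+a_2P_2,\qquad Q_1=P_4+b_0P_0+b_1P_1+b_2P_2 .$$
Each message has three symbols $P_k(0),P_k(1),P_k(2)$. The shared symbols are $y_{jk}=P_j(k)+P_k(j)$ for $0\le j<k\le2$. Then
$$Q_0(0)=a_1y_{01}+a_2y_{02}+\big[P_3(0)+a_0P_0(0)-a_1P_0(1)-a_2P_0(2)\big],$$
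and the worker holding $\{0,3\}$ can send the bracket. Each of the six demanded symbols needs one such bracket. Nine symbols are sent in total, so $C=3$. By (1), a real scalar linear scheme needs at least four transmissions in the worst case.

## III. Stragglers at a Fixed Per-Worker Communication Load

In Theorem 1 the responses have different lengths. We now bound the length of every response, as in [6]. Stragglers can then be handled separately from the demands. As in [6], [7], we make the contribution of each message a codeword of one MDS code.

**Lemma 2.** *A linear scheme with $N_0$ workers, load $M$, per-worker communication load $R$ and no stragglers yields a linear scheme that tolerates $S$ stragglers, with $N_0+\lceil KS/M\rceil$ workers and the same $M$ and $R$.*

*Proof.* Let $S\ge1$, and add $N_1=\lceil KS/M\rceil\ge S$ parity workers. Assign message $k$ to the $S$ distinct parity workers numbered $kS,\dots,kS+S-1$ modulo $N_1$. Each parity worker receives at most $\lceil KS/N_1\rceil\le M$ messages.

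Pad the original responses to length $RL$, and write them as $Y_i=\sum_kY_{i,k}$, where $Y_{i,k}$ is linear in $P_k$. Let $\mathbf H$ be an $S\times(N_0+N_1)$ matrix in which any $S$ columns are independent.

For each $k$, put $Y_{i,k}=0$ at the parity workers that do not hold $P_k$. There is then a unique choice of $Y_{i,k}$ at the other $S$ parity workers such that $\mathbf H\,(Y_{i,k})_i=\mathbf 0$. This choice is linear in $P_k$.

Each parity worker sends $Y_i=\sum_kY_{i,k}$. Then $\mathbf H\,(Y_i)_i=\mathbf 0$, so the master can restore any $S$ missing responses and run the original decoder. ∎

To use this with many workers, apply Lemma 1 with $\mathcal U=[0:K-1]$, $t=M-1$, and $A_j$ equal to column $j$ of $\mathbf A$. The worker holding $\mathcal V$ sends $y(\mathcal V)$. The vector $\sum_{k\in\mathcal T}z_k(\mathcal T)$ is divided evenly among the $M$-subsets that contain $\mathcal T$. All $M$-subsets now send equal amounts, with total
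$$K_c+\frac{K-M+1}{M}\ \le\ K_c+\frac KM .$$
This total can be shared equally by any multiple of $\binom KM$ workers. Lemma 2 then gives the following.

**Corollary 1.** *If $N-KS/M$ is a positive multiple of $\binom KM$, there is a linear scheme with*
$$R\le\frac{1+K_cM/K}{r-S}.$$

Every scheme has $R\ge1/(r-S)$. Indeed, some message has at most $r$ holders, $S$ of them may straggle, and the master may demand that message. Corollary 1 is therefore asymptotically optimal when $K_cM/K\to0$, for any number of stragglers. The tradeoff of [6] corresponds to $R=K_c/(r-S)$.

## IV. Computation-Efficient DLSC with Few Workers

The constructions above use at least $\binom KM$ workers, whereas [6] assumes $N\le K$. We now give a construction for arbitrary $N$. It places the messages on a grid and applies Lemma 1 recursively.

### A. Row–Column Splitting

A *task* on an index set $\mathcal X$ is a family of linear maps $A_e:U\to V$, $e\in\mathcal X$, between finite-dimensional spaces. An *instance* is a tuple of inputs $x_e\in U$, and its *value* is $\sum_eA_ex_e$. A demand matrix is a task with $U=\mathbb F$ and $V=\mathbb F^{K_c}$, and each of the $L$ symbol positions is one instance.

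**Lemma 3.** *Consider a task on $\mathcal I\times\mathcal U$, with rows indexed by $\mathcal I$ and columns by $\mathcal U$. Let $h\ge2$ be an integer and $\Lambda=h^{|\mathcal U|}$. The values of $\Lambda$ instances are a linear function of*

- *one vector per row, of dimension at most $h\Lambda\dim U$, linear in the inputs of that row;*
- *one vector per column, of dimension $(\Lambda/h)\dim V$, linear in the inputs of that column.*

*Proof.* Let $w=|\mathcal U|$. Label the instances by pairs $(\mathcal T,\lambda)$ with $\mathcal T\subseteq\mathcal U$ and $1\le\lambda\le(h-1)^{w-|\mathcal T|}$. By the binomial theorem there are $h^w$ labels.

For each row $i$, each size $t$ and each $\lambda\le(h-1)^{w-t}$, apply Lemma 1 to the maps $A_{i,j}$, $j\in\mathcal U$. This gives vectors $y_i(\mathcal V,\lambda)\in U$ and $z_{i,k}(\mathcal T,\lambda)\in V$.

The vector of row $i$ lists all the $y_i(\mathcal V,\lambda)$. Their number is
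$$\sum_t\binom{w}{t+1}(h-1)^{w-t}\le(h-1)h^w.$$
The vector of column $k$ lists the sums $\sum_iz_{i,k}(\mathcal T,\lambda)$ with $k\in\mathcal T$. Their number is
$$\sum_t\binom{w-1}{t-1}(h-1)^{w-t}=h^{w-1}.$$
Summing (3) over the rows expresses each value in terms of these vectors. ∎

For example, if $K$ and $K_c\ge4$ are squares, take a square grid and $h=\sqrt{K_c}$. Every message is stored twice, and every worker sends at most $\sqrt{K_c}$ message lengths.

### B. Recursive Construction

Consider the cube $[0:B-1]^n$. A *direction* is a set of coordinates. A *subcube* in that direction is obtained by fixing all the other coordinates.

**Lemma 4.** *Let $B,g\ge2$, $n\ge1$, $0\le d\le n$ and $1\le\rho\le\nu$ be integers with $d\nu\le n\rho$. There are a list of at most $\nu$ directions of size $d$ and an integer $\Lambda\le g^{\nu^2B^d}$, depending only on these parameters, with the following property.*

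*For every $u$ and every task on $[0:B-1]^n$ with $\dim U\le u$ and $\dim V\le g^\nu u$, the values of $\Lambda$ instances are a linear function of one vector for each subcube in each listed direction. Each vector is linear in the inputs of its subcube and has dimension at most $g^\rho\Lambda u$.*

The proof, in Appendix C, runs the subtractive Euclidean algorithm on $\rho$ and $\nu-\rho$, with one use of Lemma 3 per step.

Now let $K_c\ge2$ and $\theta=\log M/\log K$. Take $B=g=2$ and
$$n=\lceil\log_2K\rceil,\quad d=\lfloor\log_2M\rfloor,\quad \nu=\lceil\log_2K_c\rceil,\quad \rho=\max\{1,\lceil\nu d/n\rceil\}.$$
These parameters satisfy the hypotheses of Lemma 4. Since $d/n\le\theta\le1$,
$$2^\rho\le2\cdot2^{\nu\theta}\le4K_c^\theta,\qquad 2^{n-d}\le4K/M .$$

Place the messages at distinct points of $\{0,1\}^n$, and put zero messages at the unused points. Lemma 4 with $u=1$ gives at most $\nu2^{n-d}$ subcubes, which do not depend on $\mathbf A$. Each contains at most $M$ messages and must deliver at most $2^\rho L$ symbols.

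Assign each subcube to $m2^\rho$ workers, and let each of them send $L/m$ of these symbols. This uses at most $16\,m\nu K_c^\theta K/M$ workers. Lemma 2 adds at most $KS/M+1$ more, and $1\le m\nu K_c^\theta K/M$. For $L$ we may take $m\Lambda$ times the degree of the extension field used in Lemma 2. We obtain the following.

**Theorem 4.** *Let $2\le K_c\le K$, $1\le M\le K$ and $m\ge1$ be integers, and put $\nu=\lceil\log_2K_c\rceil$ and $\theta=\log M/\log K$. If*
$$M\ \ge\ \frac KN\Big(S+17\,m\,\nu\,K_c^{\theta}\Big),\tag{4}$$
*then there is a linear $(K,N,S,M,K_c)$ scheme with $R\le1/m$, for some message length $L\le m\lceil\log_2N\rceil\,2^{\nu^2M}$.*

**Corollary 2.** *For $K_c\ge2$, each of the following loads is achievable with $R\le1/m$.*

1. *$M=\lceil\frac KN(S+34m\nu)\rceil$, provided that $M^\nu\le K$.*
2. *$M=\lceil 2KS/N+(34m\nu K/N)^{1/(1-\alpha)}\rceil$, provided that $K_c\le K^\alpha$, $0<\alpha<1$ and $M\le K$.*
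3. *$M=\frac KN(S+\lceil17\nu K_c^{1-\epsilon/\beta}\rceil)$ for $m=1$, provided that $N\mid K$, $K\le N^\beta$, $S+K_c\le N^{1-\epsilon}$ with $\epsilon>0$, and $M\le\frac KN(S+K_c)$.*

*Proof.* In case 1, $\theta\le1/\nu$, so $K_c^\theta\le2$. In case 2, $K_c^\theta\le M^\alpha$, so each of the two terms on the right of (4) is at most $M/2$. In case 3, $M\le K/N^\epsilon\le K^{1-\epsilon/\beta}$, so $\theta\le1-\epsilon/\beta$. Thus (4) holds in each case. ∎

**Remark 1.** Splitting the messages is essential. A real scalar linear scheme with one transmission per worker has $C\le N$, so (1) gives $M>K_c$ whenever $K\ge2N$. For fixed $K/N$, $S$, $m$ and $\alpha$, case 2 gives $M=O\big((\log K_c)^{1/(1-\alpha)}\big)$.

Case 3 concerns the size of $K$ needed for the converse $M\ge\frac KN(S+K_c)$. If $K_c\to\infty$ and $S+K_c\le N^{1-\epsilon}$ for a fixed $\epsilon>0$, that converse can hold for all schemes only when $K$ is superpolynomial in $N$. This is consistent with the hypothesis on $K$ in [6].

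### C. A Converse for Finite $K$

**Theorem 5.** *If $r=NM/K$ is an integer, every $(K,N,S,M,K_c)$ scheme satisfies*
$$R\ >\ \frac{K_c}{r-S+N\,(K_c/K)^{1/r}}.$$

The proof, in Appendix D, is an averaged form of the pigeonhole argument of [6]. The same averaging is known as cell sampling in the study of data structures [16]. For $R=1/m$ and $K\ge K_cN^r$, the theorem gives $r\ge S+mK_c$, which is the converse of [6]. For smaller $K$ it can match the exponent of Lemma 4.

**Corollary 3.** *Let $r\ge2$ and $B\ge g\ge2$ be integers, and let $(K,N,S,M,K_c)=(B^r,\,rB,\,0,\,B^{r-1},\,g^r)$, so that $\theta=1-1/r$. The infimum $R^\star$ of $R$ over all assignments and schemes satisfies*
$$\frac{K_c^\theta}{2r}\ \le\ R^\star\ \le\ K_c^\theta .$$

*Proof.* Lemma 4 with $(d,n,\rho,\nu)=(r-1,r,r-1,r)$ uses at most $rB$ subcubes. Assigning one worker to each gives $R\le g^{r-1}=K_c^\theta$. Theorem 5 gives $R>g^r/(r+rg)\ge g^{r-1}/(2r)$. ∎

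**Remark 2.** For subcube assignments, the exponent is tight at every rational $\theta$. Let $K=B^n$, $M=B^d$ and $K_c=g^n$ with $g\le B$. Suppose the assignment consists of $r$ partitions of the cube into parallel $d$-dimensional subcubes, with repetitions allowed. Only $rg^{n-d}$ workers hold any of the $K_c$ messages in $[0:g-1]^n$. Demanding these messages forces $rR\ge g^d=K_c^\theta$. We do not know whether other assignments can have a smaller exponent outside the setting of Corollary 3.

## V. Conclusion

With long messages and enough workers, the worst-case cost of $K_c$ linear combinations is $K_c+(K-K_c-M+1)^+/M$. This value is attained without stragglers, and is approached for any fixed number of them. With few workers, the dependence of the load on $K_c$ can be reduced to $O(K_c^\theta\log K_c)$, while the number of stragglers still enters additively.

The optimal load for general $N\le K$ remains open, since Theorems 4 and 5 do not match in general. It also remains open how much of the gain survives at moderate message lengths.

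## Appendix A: Proof of Theorem 2

Let $\mathcal J$ be a set of $K_c-1$ message indices. Demand the messages $P_{\mathcal J}=(P_j)_{j\in\mathcal J}$ and the sum $\sum_{k\notin\mathcal J}P_k$. Fix any assignment and any scheme for this demand. Let $Y=(Y_i)_{i\in\mathcal R}$ be the responses of a set $\mathcal R$ of $N-S$ workers, and let $Y_{<i}$ denote those with index below $i$.

Since $Y$ determines the demands, $CL\ge H(Y)\ge K_cL$. Since $Y$ determines $P_{\mathcal J}$, we also have
$$CL\ \ge\ H(Y)=(K_c-1)L+H(Y\mid P_{\mathcal J}).\tag{5}$$

Fix $k\notin\mathcal J$, and let $P_{-k}$ denote all messages other than $P_k$. The pair $(Y,P_{-k})$ determines $P_k$ through the demanded sum. A worker that does not hold $P_k$ sends a function of $P_{-k}$. By the chain rule,
$$L\le H(Y\mid P_{-k})=\sum_{i\in\mathcal R:\,k\in\mathcal S_i}H(Y_i\mid Y_{<i},P_{-k})\le\sum_{i\in\mathcal R:\,k\in\mathcal S_i}H(Y_i\mid Y_{<i},P_{\mathcal J}).$$
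The last step holds because $P_{\mathcal J}$ is part of $P_{-k}$.

Sum this over the $K-K_c+1$ indices $k\notin\mathcal J$. Each worker appears at most $M$ times, so
$$(K-K_c+1)L\le M\sum_{i\in\mathcal R}H(Y_i\mid Y_{<i},P_{\mathcal J})=M\,H(Y\mid P_{\mathcal J}).$$
Together with (5), this gives
$$C\ge\max\Big\{K_c,\ K_c-1+\frac{K-K_c+1}{M}\Big\}=C^\star .\qquad∎$$

## Appendix B: Proof of Theorem 3

Fix $N-S$ responding workers, and suppose they send $T$ symbols in total. Let $\mathbf\Phi\in\mathbb F^{T\times KL}$ be their encoding matrix. Zero-error recovery gives $\ker\mathbf\Phi\subseteq\ker(\mathbf A\otimes\mathbf I_L)$, and hence
$$\mathbf A\otimes\mathbf I_L=\mathbf D\,\mathbf\Phi\tag{6}$$
for some matrix $\mathbf D$. The columns $\mathbf d_1,\dots,\mathbf d_T$ of $\mathbf D$ span $\mathbb F^{K_c}\otimes\mathbb F^L$, because $\mathbf A$ has full row rank.

For each sent symbol $\ell$, choose a set $\mathcal M_\ell$ of exactly $M$ indices that contains the assignment of its sender. Define
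$$E_k=\operatorname{span}\{\mathbf d_\ell:k\in\mathcal M_\ell\},\qquad\text{so that}\qquad\sum_k\dim E_k\le MT.\tag{7}$$
Let $\mathbf a_k$ be column $k$ of $\mathbf A$. The columns of (6) that belong to $P_k$ show that $\mathbf a_k\otimes\mathbb F^L\subseteq E_k$.

Put $\mathbf b_k=(1,\alpha_k,\dots,\alpha_k^{M-1})^T$, and define
$$\Psi:\ \bigoplus_kE_k\to\mathbb F^M\otimes\mathbb F^{K_c}\otimes\mathbb F^L,\qquad(\mathbf e_k)_k\mapsto\sum_k\mathbf b_k\otimes\mathbf e_k .$$

*The map $\Psi$ is onto.* For each $\ell$, the $M$ Vandermonde vectors $\mathbf b_k$, $k\in\mathcal M_\ell$, form a basis of $\mathbb F^M$. The image therefore contains $\mathbb F^M\otimes\mathbf d_\ell$ for every $\ell$, and these subspaces span the target.

*The kernel of $\Psi$ is large.* The $(i,c)$ entry of $\mathbf b_k\otimes\mathbf a_k$ is $\alpha_k^{i+c}$, which depends on $(i,c)$ only through $i+c$. So these $K$ vectors span a space of dimension at most $M+K_c-1$. Thus $\Psi$ maps the $KL$-dimensional subspace $\bigoplus_k\mathbf a_k\otimes\mathbb F^L$ into a space of dimension at most $(M+K_c-1)L$. It follows that $\dim\ker\Psi\ge(K-K_c-M+1)^+L$.

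By (7) and the rank–nullity theorem,
$$MT\ \ge\ MK_cL+(K-K_c-M+1)^+L .$$
Dividing by $ML$ gives $T/L\ge C^\star$. ∎

## Appendix C: Proof of Lemma 4

We use induction on $\nu$. If $\rho=\nu$, take one direction and $\Lambda=1$, and let each subcube output its partial sum. This covers $\nu=1$.

Suppose $\rho<\nu$. Then $d\nu\le n\rho<n\nu$, so $d<n$. Partition the coordinates into sets $I$ and $I'$ of sizes $d$ and $n-d$. Regard the subcubes in direction $I$ as rows and those in direction $I'$ as columns. The columns are indexed by $k\in[0:B-1]^I$.

Apply Lemma 3 with $h=g^\rho$ and $\Lambda_1=h^{B^d}$. The row vectors have dimension at most $g^\rho\Lambda_1u$, so we put $I$ on the list. The column vectors $Z_k$ have dimension at most
$$u'\triangleq g^{\nu-\rho}\Lambda_1u .$$
The $\Lambda_1$ values equal a linear function of the row vectors plus a term $\sum_kD_kZ_k$, where the $D_k$ are linear maps into $V^{\Lambda_1}$. It remains to deliver this term. Whenever the induction hypothesis asks for $\Lambda_2$ instances, we repeat the splitting on $\Lambda_2$ batches and take $\Lambda=\Lambda_1\Lambda_2$.

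*Case 1: $\nu\ge2\rho$.* Then $n\rho\ge d\nu\ge2d\rho$, so $d\le n-d$. Each $Z_k$ is the value of a task on $[0:B-1]^{I'}$, with input dimension at most $\Lambda_1u$ and output dimension at most $g^{\nu-\rho}\Lambda_1u$.

Apply the induction hypothesis to every column, with $(d,n,\rho,\nu)$ replaced by
$$(d,\ n-d,\ \rho,\ \nu-\rho).$$
The required inequality $d(\nu-\rho)\le(n-d)\rho$ is equivalent to $d\nu\le n\rho$. We obtain at most $\nu-\rho$ directions inside $I'$, the same for all columns. Their vectors have dimension at most $g^\rho\Lambda u$ and determine every $Z_k$ linearly. The list has at most $1+\nu-\rho\le\nu$ entries.

*Case 2: $\nu<2\rho$ and $n\ge2d$.* Now $u'\le g^\rho\Lambda_1u$. Choose a direction of size $d$ inside $I'$. Each subcube in this direction lies in one column $k$, and outputs its contribution to $Z_k$. We take $\Lambda=\Lambda_1$, and the list has $2\le\nu$ entries.

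*Case 3: $\nu<2\rho$ and $n<2d$.* Treat the $Z_k$ as the inputs of the task $(D_k)_k$ on $[0:B-1]^I$. Its input dimension is at most $u'$, and its output dimension is at most $g^\nu\Lambda_1u=g^\rho u'$.

Apply the induction hypothesis with $(d,n,\rho,\nu)$ replaced by
$$(2d-n,\ d,\ 2\rho-\nu,\ \rho).$$
Here $1\le2d-n\le d$ and $1\le2\rho-\nu\le\rho$. The required inequality $(2d-n)\rho\le d(2\rho-\nu)$ is again equivalent to $d\nu\le n\rho$.

We obtain at most $\rho$ directions $J\subseteq I$ of size $2d-n$. Their vectors have dimension at most $g^{2\rho-\nu}\Lambda_2u'=g^\rho\Lambda u$. Each is linear in the $Z_k$ with $k$ in a subcube of direction $J$. It is therefore linear in the original inputs of a subcube of direction $J\cup I'$, and $|J\cup I'|=d$. We list the directions $J\cup I'$, for a total of at most $1+\rho\le\nu$ entries.

In all cases, the list and $\Lambda$ depend only on the parameters. There are fewer than $\nu$ levels of splitting, and $d$ and $\rho$ never increase. Each level contributes a factor of at most $g^{\nu B^d}$ to $\Lambda$, so $\Lambda\le g^{\nu^2B^d}$. ∎

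## Appendix D: Proof of Theorem 5

Let $r_k$ be the number of workers that hold $P_k$. Every message can be demanded, so $r_k>S$. The average of the $r_k$ is at most $r$, and hence $S<r\le N$.

Put $s=S+\lceil K_c/R\rceil-1$. Since $(N-S)R\ge K_c$, we have $S\le s\le N-1$. Say that a set of workers *encloses* a message if it contains all the holders of that message.

No set $\mathcal Z$ of $s$ workers encloses $K_c$ messages. Otherwise, demand those messages and let $S$ workers of $\mathcal Z$ straggle. Given all the other messages, the responses from outside $\mathcal Z$ are known. The remaining $s-S$ responses would then determine $K_cL$ independent symbols. This is impossible because $(s-S)R<K_c$.

A uniformly random set of $s$ workers contains a given set of $j$ workers with probability
$$f(j)=\binom{N-j}{N-s}\Big/\binom Ns .$$
The differences $f(j)-f(j+1)=\binom{N-j-1}{N-s-1}/\binom Ns$ are nonnegative and nonincreasing on $[0:N-1]$. So the piecewise linear extension of $f$ is nonincreasing and convex. Taking the expected number of enclosed messages and applying Jensen's inequality gives
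$$K_c>\sum_kf(r_k)\ge Kf(r).$$

If $s\ge r$, then
$$f(r)=\prod_{i=0}^{r-1}\frac{s-i}{N-i}\ge\Big(\frac{s-r+1}{N}\Big)^r,$$
and therefore $s+1<r+N(K_c/K)^{1/r}$. If $s<r$, this last inequality holds trivially. In both cases,
$$\frac{K_c}{R}\ \le\ s+1-S\ <\ r-S+N\,(K_c/K)^{1/r}.\qquad∎$$
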